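\documentclass[11pt]{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\bibpunct{(}{)}{,}{a}{,}{,}
\newcommand{\tr}{{\mathrm T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\title{A Short Proof of the Diffusion Limit of On-line\\ Independent Component Analysis near its Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basalyga and Rattray found by formal expansion that, in high dimension $N$, on-line Hebbian independent component analysis behaves near each sub-optimal fixed point as a diffusion in a polynomial potential. The time-scale is $N^2$ for an even non-linearity and $N^3$ for an odd one, and a natural gradient variant has the same limit. We give a short proof for a fixed number of sources with finite moments, a smooth non-linearity of polynomial growth, and learning rates of order $N^{-3/2}$ and $N^{-2}$ respectively. The sources already learned are assumed to satisfy the usual stability condition. Passing to the polar factor of the de-mixing matrix removes the orthogonalisation term. One scalar Taylor expansion then covers both algorithms, both parities and all of these fixed points together. The argument gives convergence in law of the actual iterates, up to their exit from a neighbourhood of size $O(N^{-1/2})$, and it corrects several terms in the original formulae.
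\end{abstract}

\section{Introduction}

An on-line algorithm for independent component analysis (ICA) revises its estimate of the sources after every example. When the data dimension $N$ is large, a random initial estimate is almost orthogonal to the sources, and the useful part of each update is tiny compared with the noise. Long plateaus result, which an analysis of the final approach to the optimum does not describe.

\citet{rattray02} and \citet{rb02} explained the first plateau for a single source. \citet{br03} treated several sources, for the Hebbian rule of \citet{hyva98} and for a variant based on the natural gradient of \citet{amari99}. Their main result describes the neighbourhood of a fixed point at which some number $T$ of sources have been learned. Overlaps involving a learned source or projection relax quickly. The others diffuse in a cubic or quartic potential, on a time-scale of $N^2$ or $N^3$ steps, in the same way for both rules. Their derivation eliminates the Gram matrix adiabatically and expands multivariate Gaussian averages through a Cholesky factor. It treats in turn two parities, four groups of variables and two rules, and infers the diffusion from the first two moments of one step.

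Later work has mostly concerned other regimes. \citet{li16} obtained diffusion approximations for ICA in fixed dimension. \citet{wang17} and \citet{genc26} derived deterministic limits over $O(N)$ steps, for one and for several sources. Sample complexities from a random start were studied by \citet{bgj21}, for ICA by \citet{ricci25}, and for the sequential recovery of tensor spikes by \citet{bgp24}. The general limit theorem of \citet{bgj22} takes convergence of the rescaled drift as a hypothesis. That hypothesis fails here when $T\geq1$, because two time-scales are present. We know of no other derivation of the full result.

Our proof needs neither adiabatic elimination nor a Cholesky factor, and it handles all cases in one calculation. First, the orthogonalisation term leaves the polar factor of a nearly orthogonal matrix unchanged, so we follow that factor. This is an elementary use of the projection idea of \citet{katz91}. Second, Gaussian integration by parts \citep{stein81} expresses the drift through a matrix $H$, each entry of which involves just one projection and one source. The same matrix appears in the deterministic equations of \citet{wang17} and \citet{genc26}. The point here is that, near any of the fixed points, $H$ is diagonal up to second-order terms. All four groups of equations then come from multiplying out one matrix product. This replaces the original calculation. A further short argument, which has no counterpart in the original, proves convergence of the process.

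Like the original result, the theorem is local. The journey from one neighbourhood to the next was illustrated by simulation in \citet{br03}, and we make no claim about it. Some of the original formulae are incorrect as printed, and we prove the corrected versions.

Sections~\ref{s:data} and~\ref{s:rules} give the model and the learning rules. Section~\ref{s:large} reduces both rules to one recursion and finds its drift. The theorem is stated and proved in Section~\ref{s:trap}, and escape times are deduced in Section~\ref{s:escape}. Section~\ref{s:compare} lists the corrections and Section~\ref{s:end} concludes.

\section{Data Model}
\label{s:data}

Each step uses a fresh example
\[
x=A_s s+A_w w\in\mathbb R^N ,
\]
where $[A_s\ A_w]$ is an orthogonal matrix and $w\sim\mathcal N(0,I_{N-M})$. The sources $s_1,\dots,s_M$ are independent of each other and of $w$. They have zero mean, unit variance and finite moments of all orders, and their laws do not depend on $N$. Their third and fourth cumulants are $\kappa_3^j$ and $\kappa_4^j$.

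\section{Hebbian and Natural Gradient Learning Rules}
\label{s:rules}

Let $W$ be the $N\times K$ de-mixing matrix. Put $y=W^\tr x$ and $g_i=\sigma_i\phi(y_i)$, with fixed signs $\sigma_i$. The two rules are
\begin{equation}\label{rule}
\Delta W=\eta\,(xg^\tr-\beta\,Wgy^\tr)+\alpha W(I-W^\tr W),
\end{equation}
with $\beta=0$ for Hebbian learning and $\beta=1$ for the natural gradient. We write $\theta=(1+\beta)/2$.

The function $\phi$ is smooth and non-constant, and it and its derivatives grow at most polynomially. It is either even, in which case we set $p=2$, or odd, in which case $p=3$. The usual choices $y^2$, $y^3$ and $\tanh y$ are included. Angle brackets denote standard Gaussian averages, as in $\av{\phi^2}$. We fix $K$, $M$, $\nu>0$ and $0<\alpha<1$, which is the range in which the last term of (\ref{rule}) is a linear contraction towards $W^\tr W=I$. We let $N\to\infty$ with
\[
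\ep=N^{-1/2},\qquad \eta=\nu\ep^{p+1},\qquad\text{so that}\quad \eta^2N=\nu^2N^{-p}=O(\eta).
\]
Averages over one step are conditional on the current $W$. A random quantity is $O(a)$ if each of its $L^k$ norms is at most $C_ka$. The norm $|\cdot|$ is Euclidean.

\section{Overlap Dynamics in High Dimension}
\label{s:large}

\subsection{Removing the Orthogonalisation Term}

Write $W=V(I+q)^{1/2}$, where $V^\tr V=I$ and $q=W^\tr W-I$. Call $W$ \emph{nearly orthogonal} if $|q|\le h$, where $h=\eta N^{1/8}$. We follow the $K\times M$ overlap
\[
R=V^\tr A_s .
\]
For nearly orthogonal $W$ it differs from $P=W^\tr A_s$ by $O(h)=o(\ep)$, so the two overlaps have the same scaling limits. Define the \emph{reduced increment}
\begin{equation}\label{Z}
Z=\eta\,(gs^\tr-YR),\qquad Y=(1-\theta)gy^\tr+\theta yg^\tr+\tfrac12\eta N gg^\tr ,
\end{equation}
with $y$ and $g$ computed from $V$ in place of $W$.

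\begin{lemma}
If $W$ is nearly orthogonal, then so is the next iterate, except with probability $O(N^{-4})$. Moreover
\[
\Delta R=Z+O(\eta^2\sqrt N),\qquad \E[\Delta R]=\E[Z]+O(h^2).
\]
\end{lemma}

\begin{proof}
For the moment compute $y$ and $g$ from $W$. Since $s,y,g=O(1)$, Equation~(\ref{rule}) gives
\begin{align*}
\Delta P&=-\alpha qP+\eta\,(gs^\tr-\beta yg^\tr P),\\
\Delta q&=-2\alpha q+\eta(1-\beta)(gy^\tr+yg^\tr)+\eta^2|x|^2gg^\tr+O(h^2).
\end{align*}
The next value of $q$ is therefore $(1-2\alpha)q+O(\eta)$. As $|1-2\alpha|<1$ and $h/\eta=N^{1/8}$, Markov's inequality for the 32nd moment proves the first claim.

For every $W$ we have $R=P-\frac12qP+O(|q|^2)$, because each singular value $t$ of $W$ satisfies $|1-t(3-t^2)/2|\le(t^2-1)^2$. Hence $\Delta R=\Delta P-\frac12(\Delta q)P+O(h^2)$, and the terms in $\alpha$ cancel. Replacing $W$ by $V$ changes $y$, $g$ and $P$ by $O(h)$, so
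\[
\Delta R=Z-\tfrac12\eta^2(|x|^2-N)gg^\tr R+O(h^2).
\]
The component of $x$ orthogonal to the $K+M$ columns of $V$ and $A_s$ is standard Gaussian and independent of $g$. Thus $|x|^2-N$ is the sum of an $O(1)$ term and a centred $O(\sqrt N)$ term independent of $g$. Both estimates follow.
\end{proof}

\subsection{The Exact Drift}

From now on $y=V^\tr x=Rs+z$, where $z\sim\mathcal N(0,I-RR^\tr)$ is independent of $s$. Differentiating a Gaussian average with respect to its mean or covariance only differentiates the integrand. All the averages below are therefore smooth functions of $R$, with bounded derivatives on the convex set $RR^\tr\le I$.

Put $\Lambda=\mathrm{diag}(\sigma_i\E[\phi'(y_i)])$, $\Gamma=\E[gg^\tr]$ and
\[
H_{ij}=\sigma_i\,\E[s_j\phi(y_i)-R_{ij}\phi'(y_i)] .
\]
Then $\E[gs^\tr]=\Lambda R+H$. Integration by parts gives $\E[gz^\tr]=\Lambda(I-RR^\tr)$, and so $\E[gy^\tr]=\Lambda+HR^\tr$. On averaging (\ref{Z}) the matrix $\Lambda$ cancels, leaving
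\begin{equation}\label{drift}
\E[Z]=\eta\,(H-SR)-\tfrac12\eta^2N\,\Gamma R,\qquad S=(1-\theta)HR^\tr+\theta RH^\tr .
\end{equation}

\section{Dynamics near the Trapping States}
\label{s:trap}

Fix $0\le T\le\min(K,M)$, and let $R^*$ have $R^*_{ii}=1$ for $i\le T$ and zeros elsewhere. The case $T=0$ describes a random start. We assume the stability condition of \citet{hyva98},
\[
\xi_i=\sigma_i\,\E[s_i\phi(s_i)-\phi'(s_i)]>0\qquad(i\le T),
\]
and set $\xi_i=0$ for $i>T$. The entries of $v=\sqrt N(R-R^*)$ fall into four groups. We call the first three \emph{fast} and define a linear map $L$ on them.
\begin{enumerate}
\item For $i\le T$, $j\le T$: \ $(Lv)_{ij}=(\xi_i+\theta\xi_j)v_{ij}+(1-\theta)\xi_iv_{ji}$.
\item For $i>T$, $j\le T$: \ $(Lv)_{ij}=\theta\xi_jv_{ij}$.
\item For $i\le T$, $j>T$: \ $(Lv)_{ij}=\xi_iv_{ij}$.
\item The entries with $i>T$, $j>T$ are \emph{slow}. We denote this block by $r$.
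\end{enumerate}
Put $b=\frac12\nu\,\Gamma(R^*)R^*$ if $p=2$, and $b=0$ if $p=3$. With all indices greater than $T$, define
\begin{gather*}
G_{ii}=\av{\phi^2},\qquad G_{ik}=\sigma_i\sigma_k\av{\phi}^2\quad(i\ne k),\qquad
c_{ij}=\frac{\sigma_i\,\kappa^j_{p+1}\av{\phi^{(p)}}}{p!},\\
U(r)=\frac{\nu^2}4\sum_{i,k,j}G_{ik}\,r_{ij}r_{kj}-\frac{\nu}{p+1}\sum_{i,j}c_{ij}\,r_{ij}^{\,p+1}.
\end{gather*}
The matrix $G$ is positive definite, since $\av{\phi^2}>\av\phi^2$. Neither $G$ nor $U$ depends on the rule.

\begin{theorem}
Under the assumptions above, the following hold for both rules.

\emph{(a)} Uniformly for nearly orthogonal $W$ and bounded $v$, we have $\Delta v=O(N^{-p/2})$. The fast entries satisfy
\begin{equation}\label{fast}
\E[\Delta v_{ij}]=-\eta\,\big[(Lv)_{ij}+b_{ij}+O(\ep)\big],
\end{equation}
and the slow entries satisfy
\begin{align}
N^p\,\E[\Delta r_{ij}]&=-\frac{\partial U}{\partial r_{ij}}
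-\sum_{k\le T}\big[\theta\nu\xi_k\ep^{2-p}v_{ik}+O(1)\big]v_{kj}+O(\omega),\label{slow}\\
N^p\,\Cov[\Delta r_{ij},\Delta r_{kl}]&=\nu^2G_{ik}\delta_{jl}+O(\omega).\label{cov}
\end{align}
Here $\omega=N^{-1/4}$. If $\Delta v$ is replaced by the reduced increment $\sqrt NZ$, one may take $\omega=N^{-1}$.

\emph{(b)} Suppose that $W_0$ is nearly orthogonal and that $v_0$ converges as $N\to\infty$. Let $\Omega$ be a bounded open box containing the limit of $r_0$, and let $\tau_N$ be the first step with $r_n\notin\Omega$. Then $r_{\lfloor tN^p\rfloor\wedge\tau_N}$ and $\tau_N/N^p$ converge jointly in law to the solution of
\begin{equation}\label{sde}
dr=-\nabla U(r)\,dt+\nu\,G^{1/2}dB
\end{equation}
stopped on leaving $\Omega$, and to its exit time. Here $B$ is a matrix of independent standard Brownian motions.

For each $t_0$, the fast entries differ by $o(1)$ in probability, uniformly in $n\le\tau_N\wedge t_0N^p$, from the solution of $\Delta\bar v=-\eta(L\bar v+b)$ with the same initial value. This solution converges exponentially to $-L^{-1}b$ on the time-scale $1/\eta$.
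\end{theorem}

If there are no slow entries we take $\tau_N=\infty$. Random initial conditions for which $v_0$ converges in law are covered by conditioning.

\subsection{Mean and Covariance of One Step}
\label{s:moments}

We prove (a). By the Lemma, $\Delta v$ and $\sqrt NZ$ are both $O(N^{-p/2})$, and their means and covariances differ by $O(N^{-p-1/4})$. This is also $O(\eta\ep)$, so it suffices to treat $\sqrt NZ$.

\paragraph{The scalar expansion.}
Write $y_i=\zeta+R_{ij}s_j$, with $\zeta$ independent of $s_j$. Expand $\phi$ and $\phi'$ about $\zeta$ in the definition of $H_{ij}$. The terms of order zero and one vanish, because $s_j$ has zero mean and unit variance. What remains is the classical cumulant expansion \citep[see][]{barbour86},
\begin{equation}\label{scalar}
\sigma_iH_{ij}=\tfrac12\kappa_3^jR_{ij}^2\,\E[\phi''(\zeta)]+\tfrac16\kappa_4^jR_{ij}^3\,\E[\phi'''(\zeta)]+O(R_{ij}^4).
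\end{equation}
Thus $H_{ij}=O(\ep^2)$ unless $i=j\le T$, in which case $H_{ii}=\xi_i+O(\ep)$ by smoothness.

Now let $i,k>T$, so that rows $i$ and $k$ of $R$ are $O(\ep)$. We claim that, for all $j$ and $l$,
\begin{equation}\label{rows}
H_{ij}=c_{ij}R_{ij}^p+O(\ep^{p+2}),\qquad
\Gamma_{ik}=G_{ik}+O(\ep^2),\qquad
\E[g_ig_ks_js_l]=G_{ik}\delta_{jl}+O(\ep^2).
\end{equation}
Up to $O(\ep^2)$, the variable $\zeta$ is a standard Gaussian plus an independent centred $O(\ep)$ term. Hence $\E[\phi^{(m)}(\zeta)]=\av{\phi^{(m)}}+O(\ep^2)$. One of $\av{\phi''}$ and $\av{\phi'''}$ is zero by parity, so (\ref{scalar}) gives the first claim with error $O(\ep^4)$. Next, reversing the sign of $R$ has the same effect in law as reversing that of $y$. For $p=3$ this makes $H_{ij}$ a smooth odd function of row $i$, so the error is $O(\ep^5)$. It also makes the other two averages even functions of rows $i$ and $k$. Their values at zero are $G_{ik}$ and $G_{ik}\delta_{jl}$, which proves (\ref{rows}).

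\paragraph{Fast entries.}
Let $\Xi$ be the $K\times K$ matrix $\mathrm{diag}(H_{11},\dots,H_{TT},0,\dots,0)$. Substituting $H=\Xi R^*+O(\ep^2)$ and $R=R^*+\ep v$ gives
\begin{align}
S&=\Xi+\ep\big[(1-\theta)\,\Xi R^*v^\tr+\theta\, vR^{*\tr}\Xi\big]+O(\ep^2),\label{S}\\
H-SR&=-\ep\big[\Xi v+(1-\theta)\,\Xi R^*v^\tr R^*+\theta\, vR^{*\tr}\Xi R^*\big]+O(\ep^2).\nonumber
\end{align}
The fast entries of the last bracket are those of $Lv+O(\ep)$. The remaining term of (\ref{drift}), multiplied by $\sqrt N$, is $-\frac12\eta\nu\ep^{p-2}\Gamma R=-\eta[b+O(\ep)]$. This proves (\ref{fast}).

\paragraph{Slow entries.}
For $j>T$, column $j$ of $R$ is that of $\ep v$. Equation~(\ref{drift}) therefore reads
\[
N^p\,\E[\sqrt NZ_{ij}]=\nu\ep^{-p}H_{ij}-\sum_k\big(\nu\ep^{1-p}S_{ik}+\tfrac12\nu^2\Gamma_{ik}\big)v_{kj}.
\]
Let $i>T$. If $k>T$, then $S_{ik}=O(\ep^{p+1})$ by (\ref{rows}). If $k\le T$, then $S_{ik}=\ep\theta\xi_kv_{ik}+O(\ep^2)$ by (\ref{S}). Inserting these values and (\ref{rows}) proves (\ref{slow}).

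Finally, $Z_{ij}=\eta[g_is_j-\ep(Yv)_{ij}]$ for $j>T$. The average $\E[g_is_jY]$ vanishes at $R^*$, where $s_j$ is independent of $y$, so it is $O(\ep)$. By (\ref{rows}), slow entries therefore have $\E[Z_{ij}Z_{kl}]=\eta^2[G_{ik}\delta_{jl}+O(\ep^2)]$. By (\ref{slow}), the product of the means contributes $O(N^{1-p})$ to the left side of (\ref{cov}). This proves (\ref{cov}) and completes (a). \qed

\subsection{Diffusion in a Potential}

We prove (b). The only issue is the sum over $k\le T$ in (\ref{slow}). When $T=0$, only the last paragraph below is needed.

Since $\theta\geq\frac12$ and $|v_{ij}v_{ji}|\le\frac12(v_{ij}^2+v_{ji}^2)$, on the fast entries we have
\[
v\cdot Lv\ \geq\ \tfrac14\sum_{i,j}(\xi_i+\xi_j)v_{ij}^2\ \geq\ \lambda|v|^2,\qquad \lambda=\tfrac14\min_{i\le T}\xi_i .
\]
Hence $|\bar v_n+L^{-1}b|\le Ce^{-\lambda\eta n/2}$ for large $N$. The limit $-L^{-1}b$ vanishes on group~3, and vanishes entirely if $p=3$.

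Let $u_n$ be the fast part of $v_n$ minus $\bar v_n$, so that $u_0=0$. Let $\tau$ be the first step at which $n\geq t_0N^p$, or $r_n\notin\Omega$, or $|u_n|>1$, or $W_n$ is not nearly orthogonal. Put $\delta=\ep^{p-1}$, so that $\eta\delta=\nu N^{-p}$. Before $\tau$, part (a) gives $\E[\Delta u]=-\eta[Lu+O(\sqrt\delta)]$ and $\Delta u=O(\sqrt{\eta\delta})$. Expanding the fourth power and using Young's inequality, we get
\[
\E[\Delta|u|^4]\le\eta\big(-4\lambda|u|^4+C\sqrt\delta\,|u|^3+C\delta|u|^2+C\delta^2\big)\le\eta\big(-\lambda|u|^4+C'\delta^2\big).
\]
Summing up to any stopping time $\tau'\le\tau$ gives
\begin{equation}\label{lyap}
\E|u_{\tau'}|^4+\lambda\eta\,\E\sum_{n<\tau'}|u_n|^4=O(\delta).
\end{equation}
Stopping when $|u_n|$ first exceeds a given level shows that $\max_{n\le\tau}|u_n|\to0$ in probability. Together with the Lemma, this gives $\tau=\tau_N\wedge\lceil t_0N^p\rceil$ with probability tending to one. The claim about the fast entries follows.

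Put $a_n=|u_n|+e^{-\lambda\eta n/2}$. By (\ref{lyap}) and Cauchy--Schwarz, $N^{-p}\,\E\sum_{n<\tau}a_n^2=O(\delta)$. In (\ref{slow}) we have $v_{kj}=O(a_n)$, and also $v_{ik}=O(a_n)$ if $p=3$. The sum over $k\le T$ is thus $O(a_n+a_n^2/\sqrt\delta)$. Its accumulated effect on $r$ has expected size $O(\sqrt\delta)$, which tends to zero.

Modify $\nabla U$ outside $\Omega$ to be bounded and Lipschitz, and continue $r_n$ after $\tau$ by Euler steps of (\ref{sde}) of length $N^{-p}$. Then, uniformly for $n\le t_0N^p$ and in probability,
\[
r_n=r_0-N^{-p}\sum_{m<n}\nabla U(r_m)+X_n+o(1).
\]
Here $X$ is a martingale whose increments have conditional covariance $N^{-p}(\nu^2G_{ik}\delta_{jl}+o(1))$ and fourth moments $O(N^{-2p})$. Under these two conditions the martingale central limit theorem \citep[Theorem~7.1.4]{ek86} gives $X_{\lfloor tN^p\rfloor}\Rightarrow\nu G^{1/2}B(t)$. By Gronwall's inequality, the solution of an integral equation with Lipschitz drift depends continuously on its additive forcing. So $r_{\lfloor tN^p\rfloor}$ converges in law to the solution of (\ref{sde}). The noise is non-degenerate, so this solution almost surely reaches a face of $\Omega$ in finite time and crosses it immediately. The stopped path and the exit time are therefore almost surely continuous functionals, and (b) follows. \qed

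\section{Escape Times}
\label{s:escape}

By the Theorem, leaving a box takes of order $N^p$ steps. We now let $\nu\to\infty$ in the limiting diffusion (\ref{sde}), started at $r=0$. As in the original analysis, this step uses standard small-noise formulae. They apply because the substitution $r=\nu^{1/(p-1)}\rho$, with time $\nu^2t$, makes the drift independent of $\nu$ and the noise variance proportional to $\nu^{-2/(p-1)}$.

We use the Eyring--Kramers formula \citep{bovier04} in the following form. Let $dr=-\nabla U\,dt+\sqrt D\,dB$, with $U$ smooth, start at a non-degenerate minimum $0$ which is the only local minimum in a bounded domain. Suppose that the lowest routes out of the domain cross non-degenerate interior saddles $r^\dagger$ of height $\Delta U$, and then descend below $U(0)$. If $-\lambda^\dagger$ is the negative Hessian eigenvalue at $r^\dagger$, then the mean exit time $t_{\rm esc}$ has the small-noise asymptotics
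\[
\frac1{t_{\rm esc}}\sim e^{-2\Delta U/D}\sum_{r^\dagger}\frac{\lambda^\dagger}{2\pi}\left(\frac{\det\nabla^2U(0)}{|\det\nabla^2U(r^\dagger)|}\right)^{1/2}.
\]

Suppose that $G$ is diagonal, and put $D=\nu^2\av{\phi^2}$. The entries of $r$ then move independently in the potentials $Dr_{ij}^2/4-\nu c_{ij}r_{ij}^{p+1}/(p+1)$. These have curvature $D/2$ at zero. They have a barrier at each real root $\ell$ of $\ell^{\,p-1}=D/(2\nu c_{ij})$, with curvature $-(p-1)D/2$ and height $D\ell^2(p-1)/(4p+4)$. Assume that some barrier exists, and take for $\Omega$ the cube of half-width $2\max|\ell|$. The lowest saddles have one entry on a barrier of least height $\Delta U$ and all other entries zero. If there are $m$ such barriers, then
\begin{equation}\label{esc}
t_{\rm esc}\sim\frac{4\pi}{m\sqrt{p-1}\,D}\,\exp\left(\frac{2\Delta U}{D}\right),
\end{equation}
in units of $N^p$ steps.

\subsection{Odd Non-linearity}

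Here $\av\phi=0$, so $G$ is diagonal. Each entry with $c_{ij}>0$ has two barriers, with
\[
\frac{\Delta U_{ij}}D=\frac{3\nu\av{\phi^2}}{8\,|\kappa_4^j\av{\phi'''}|}.
\]
Among these entries, the largest absolute kurtosis sets the exponent. If all $c_{ij}$ are equal and positive, then $m=2(K-T)(M-T)$. For $K=M$, the mean escape times from successive fixed points are then proportional to $1/(M-T)^2$.

\subsection{Even Non-linearity}

If $K-T=1$ or $\av\phi=0$, then $G$ is again diagonal. Each entry with $c_{ij}\neq0$ has one barrier, with
\[
\frac{\Delta U_{ij}}D=\frac1{12}\left(\frac{\nu\av{\phi^2}}{\kappa_3^j\av{\phi''}}\right)^2,
\]
and equal skewness gives $m=(K-T)(M-T)$.

Otherwise only the columns of $r$ are independent. If $\kappa_3^j\ne0$, write column $j$ as $(\nu/\kappa_3^j)\rho$ and use time $\nu^2t$. Then
\[
d\rho_i=\tfrac12\big[\sigma_i\av{\phi''}\rho_i^2-(G\rho)_i\big]dt+(\kappa_3^j/\nu)\,(G^{1/2}dB)_i .
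\]
Take any smooth bounded neighbourhood of $0$ whose closure is attracted to $0$ and on whose boundary the drift points strictly inwards. By \citet[Chapter~4, Theorem~4.1]{fw98}, its mean exit time is $\exp[(f+o(1))(\nu/\kappa_3^j)^2]$, where $f>0$ is the least value of the quasi-potential on the boundary. The exponent thus has the same dependence on learning rate and skewness as before.

\section{Comparison with the Original Formulae}
\label{s:compare}

We refer to the arXiv version of \citet{br03}. Their recursions after adiabatic elimination are (\ref{Z}) with $\theta=\frac12$ and $\theta=1$, apart from the position of the sign matrix, which is immaterial when the signs agree. Their linear terms for the first three groups are exactly $L$. The Theorem recovers their slow dynamics, including the relative error $O(N^{-1})$ for the reduced recursion, with the following corrections.
\begin{enumerate}
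\item The noise is not diagonal when $\av\phi\ne0$ and $K-T\geq2$. For $\phi(y)=y^2$, $\sigma_1=\sigma_2=1$ and $R=0$, Equation~(\ref{Z}) gives $N\,\Cov[Z_{11},Z_{21}]=\nu^2N^{-2}$, not zero. The same matrix $G$ fixes the signs and weights of the cross-terms in $U$. In this case the Arrhenius law for $U$ does not apply, and we do not claim the dependence on $K$ that was computed from it.
\item The fast rate is $\eta$, which equals the printed $\nu N^{1-p}$ only for $p=3$. The fast drift also has a term of order $N^{1/2-p}$. For $K=M=T=1$ and $v=0$ it is exactly $-\frac12\nu^2\E[\phi(s_1)^2]N^{1/2-p}$. When $p=2$ this produces the shift $b$.
\item The slow drift contains the sum over $k\le T$ in (\ref{slow}). It becomes negligible only after the fast entries have relaxed.
\item With $D$ defined as the variance per unit time, the exponent in (\ref{esc}) is $2\Delta U/D$ rather than $\Delta U/D$.
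\end{enumerate}

\section{Conclusion}
\label{s:end}

The local dynamics of both learning rules follows from the identity (\ref{drift}) and the scalar expansion (\ref{scalar}). The choice of rule enters only through $\theta$, which survives in the limit only in $L$. The eigenvalues of $L$ are $\xi_i+\xi_j$ and, for $i\neq j$, $\theta(\xi_i+\xi_j)$ in group~1, $\theta\xi_j$ in group~2, and $\xi_i$ in group~3. The natural gradient therefore doubles some relaxation rates, and makes them all equal when $T=K=M$ and the $\xi_i$ agree. It leaves the diffusion (\ref{sde}) unchanged, and with it the limiting escape times, as Basalyga and Rattray concluded.

\end{document}
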